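Claude

*Autonomous unpublished manuscript*

PAPER

# Zoom-In Quantization Can Make Saddle Points and Maxima Attracting in Distributed Gradient Descent

**SUMMARY** Distributed gradient descent with a deterministic zoom-in quantizer is known to approach critical points. This paper asks whether it avoids strict saddle points for generic costs and initial estimates, and shows that it does not. Consider two agents with coupling gain at most 1/2, and a total cost that does not force the first nonzero message to saturate. Every nonzero critical point with a generic Hessian of positive even index is then the limit of the algorithm, started from zero, for some splitting of the cost between the agents. The local Hessians at that point can be arbitrarily close, and the quantizer never saturates. If the zoom-in parameter decays more slowly than the step-size, this behavior survives all small perturbations of the costs and the initial estimates. On every connected network, a critical point of any index at the origin can also be made attracting, robustly among costs that are all stationary there.

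***key words:*** *multiagent system, distributed nonconvex optimization, quantized communication, saddle point*

## 1. Introduction

Agents that optimize over a digital network can exchange only finitely many symbols per iteration. A standard remedy is to encode the innovation of each estimate on a shrinking scale [1], [2]. Yoshida, Hayashi, and Takai [3] applied this zoom-in technique to nonconvex gradient descent and studied convergence to critical points with as few as three quantization levels. Yi et al. [4], Xu et al. [5], and Wang et al. [6] obtained rates for related compressed algorithms. These guarantees concern first-order stationarity, or use conditions that exclude saddle points.

With exact information, more is known. Randomly initialized gradient descent avoids strict saddle points under mild conditions [7], including with vanishing step-sizes [8]. Daneshmand et al. [9] and Swenson et al. [10] proved distributed counterparts. For compressed communication, the authors of [11], [12] obtained second-order guarantees using random perturbations. Bo and Wang [13] showed that a suitably designed stochastic quantizer can itself provide the escape. One might therefore expect a deterministic quantizer with vanishing error to be harmless, at least after a random perturbation of the data.

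The main contribution of this paper is to show that the quantizer of [3] can instead stabilize a strict saddle point or a maximum.

- For two agents with coupling gain at most 1/2, we construct an open trapping region at a generic critical point of even index (Lemma 2 and Theorem 1). An arbitrarily small, suitably chosen difference between the local Hessians suffices. With exact communication, the trapped states of the same costs have measure zero.
- Without changing the total cost, we make this region reachable from the zero initialization of [3], provided that the critical point is nonzero and the first step need not saturate (Theorem 2). If the zoom-in parameter decays more slowly than the step-size, the conclusion holds on an open set of costs and initial estimates.
- For a critical point at the decoders' initial value, we remove the restrictions on the network and the Hessian (Theorem 3). Here the perturbed local costs must remain stationary at that point.

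To our knowledge, these are the first results on which types of critical points attract this algorithm. The proofs use the standard ideas of averaging, time-scale separation [14], and pole assignment [15]. The new observation is that the average disagreement caused by the quantizer responds linearly to the agents' position, with a gain that can be any odd integer.

Section 2 states the algorithm. Section 3 proves the results. Section 4 gives an example with two strictly concave quadratics, and Section 5 concludes the paper.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. The subscript $q$ denotes a coordinate. A matrix is *positive stable* if all its eigenvalues have positive real parts. The set-valued step function $\chi(x)$ equals $\{0\}$ for $x<0$, $\{0,1\}$ for $x=0$, and $\{1\}$ for $x>0$. It acts on vectors coordinatewise.

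### 2.1 Nonconvex Optimization

A group of $n\ge2$ agents seeks to minimize $F=\sum_{i=1}^n f_i$ over $\mathbb R^p$. All costs belong to the class $\mathcal C$ of $C^2$ functions for which

$$\|f\|_{\mathcal C}=\sup_w\|\nabla f(w)\|+\sup_w\|\nabla^2f(w)\|<\infty .$$

We call $(f_i)$ a *splitting* of $F$. The *index* of a critical point is the number of negative eigenvalues of $\nabla^2F$ there. Points of positive index, including nondegenerate maxima, are called strict saddle points.

**Assumption 1:** The graph is undirected and connected. The weight matrix $[a_{ij}]$ is symmetric and stochastic, and its entries are positive exactly on the edges and the diagonal. The gain satisfies $0<d\le1$.

### 2.2 Distributed Quantized Algorithm

Fix any integer $K\ge1$. The quantizer $Q$ rounds each coordinate to the nearest integer in $[-K,K]$, with ties resolved toward zero. It *saturates* if its input has maximum norm above $K+1/2$. With $w_i^Q[-1]=0$, the algorithm of [3] is

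$$y_i[k]=Q\!\left(\frac{w_i[k]-w_i^Q[k-1]}{h[k]}\right),\qquad w_i^Q[k]=w_i^Q[k-1]+h[k]y_i[k], \tag{1}$$

$$w_i[k+1]=w_i[k]-d\sum_{j=1}^n a_{ij}\big(w_i^Q[k]-w_j^Q[k]\big)-\alpha[k]\nabla f_i(w_i[k]). \tag{2}$$

**Assumption 2:** We have $h[k]=h_0/(k+1)^{\delta_h}$ and $\alpha[k]=\alpha_0/(k+1)^{\delta_\alpha}$, where $h_0,\alpha_0>0$ and $0<\delta_h\le\delta_\alpha<1$.

This covers the schedules in Theorem 2 of [3]. The zoom rate $\gamma[k]=h[k]/h[k+1]-1$ is decreasing and asymptotic to $\delta_h/k$. In particular, $\gamma[k]=o(\alpha[k])$.

Given a critical point $w^*$ and a time $k_0$, let

$$\mathcal K=\{w:\|w-w^*\|_\infty\le h[k_0]/2\}.$$

Put $b_i[k_0-1]=0$. For $k\ge k_0$, define $b_i[k]=b_i[k-1]+y_i[k]$ and

$$W_i[k]=\frac{w_i[k]-w^*}{h[k]},\qquad \phi_i[k]=\frac{w_i^Q[k-1]-w^*}{h[k]}-b_i[k-1],\qquad s_i=W_i-\phi_i-\tfrac12\mathbf 1 .$$

Thus $\phi_i$ is the offset of the quantization grid of agent $i$. Omitting the argument $k$ and marking time $k+1$ by $+$, we obtain

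$$\phi_i^+=\phi_i+\gamma(\phi_i+b_i), \tag{3}$$

$$W_i^+=(1+\gamma)\Big\{W_i-d\sum_j a_{ij}(\phi_i+b_i-\phi_j-b_j)-\frac{\alpha}{h}\nabla f_i(w_i)\Big\}. \tag{4}$$

The input of $Q$ is $s_i[k]+\frac12\mathbf 1-b_i[k-1]$. Hence

$$b_i[k-1]\in\{0,1\}^p,\ \ \|s_i[k]\|_\infty<1\quad\Longrightarrow\quad b_i[k]\in\chi(s_i[k]). \tag{5}$$

In this case $y_i[k]\in\{-1,0,1\}^p$ and there is no saturation.

## 3. Convergence Analysis

### 3.1 Averages of the Quantizer Oscillation

We begin with the scalar recursion that governs the fastest motion. Its two-threshold form is closely related to the double rotations of [16]. Below, $\langle\cdot\rangle$ denotes an average over $T$ consecutive times.

**Lemma 1:** Let $\rho\in(0,1)$ be irrational, let $r=\lfloor1/\rho\rfloor$, and let $\mathcal I$ be a compact subset of

$$\big(0,\ \min\{(r+1)\rho-1,\ 1-r\rho\}\big). \tag{6}$$

For every $\eta>0$ and every sufficiently large $T$, there is $\zeta>0$ with the following property. Suppose that $|Y_0|\le3$ and $|Y_{t+1}-Y_t-\rho+N_t|\le\zeta$ for $0\le t<T$.

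(a) If $N_t\in\chi(Y_t)$, then $|\langle Y\rangle-(\rho-\frac12)|\le\eta$.

(b) If $N_t\in\chi(Y_t)+\chi(Y_t-\rho+\ell_t)$, where $|\ell_t-\ell|\le\zeta$ for some $\ell\in\mathcal I$, then

$$\big|\langle Y\rangle-(\rho-\tfrac12-r\ell)\big|\le\eta,\qquad \big|\langle 1_{\{N=1\}}\rangle-(\rho-2\ell)\big|\le\eta .$$

**Proof:** First let $\zeta=0$, and suppose that no $Y_t$ lies on a threshold. Let $\Theta_t\in(\rho-1,\rho]$ be congruent to $Y_t$ modulo 1. This sequence is an irrational rotation. Its frequency of visits to an interval therefore tends to the length of the interval, uniformly in the interval and the starting point [17]. In particular, $\langle\Theta\rangle\to\rho-\frac12$, and $\Theta_t>0$ with frequency $\rho$.

Above $\rho$, the sequence $Y_t$ decreases by at least $1-\rho$ per step. At or below $\rho-1$, it increases by $\rho$. Thus $Y_t=\Theta_t$ after a bounded number of steps. In case (a), equality persists.

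In case (b), equality persists until $\Theta_t\in(\rho-\ell,\rho]$, when $N_t=2$. By (6), the numbers $\Theta_{t+j}=\Theta_t+j\rho-1$ are then negative for $1\le j<r$, and $\Theta_{t+r}\in(0,\rho-\ell)$. Consequently,

$$Y_{t+j}=\Theta_{t+j}-1,\quad N_{t+j}=0\quad(1\le j\le r),\qquad Y_{t+r+1}=\Theta_{t+r+1}.$$

Each such visit lowers $r$ terms by one. It also produces exactly two times, $t$ and $t+r$, at which $\Theta>0$ but $N\ne1$. These visits have frequency $\ell$, which gives the stated limits.

Now allow threshold hits, still with $\zeta=0$. The sequence stays in $[-3,3]$, and it hits each threshold at most once because $\rho$ is irrational. Applying the preceding argument to at most three stretches shows that all errors are at most $\eta/2$ for large $T$.

Finally, fix such a $T$. If no $\zeta>0$ worked, counterexamples with $\zeta\to0$ would have a convergent subsequence with fixed symbols $N_t$. Since $\chi$ has a closed graph, its limit would be an exact solution with error at least $\eta$. This is a contradiction. □

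### 3.2 A Trapping Region for Two Agents

**Assumption 3:** We have $n=2$ and $m:=da_{12}\le1/2$.

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ have odd integer entries, and put $r_q=(|\sigma_q|+1)/2$. Choose irrational numbers $\rho_q^*$ such that

$$r_q+\theta<1/\rho_q^*<r_q+1-\theta,\qquad \theta=\frac{1-m}{2-m}<\frac12 . \tag{7}$$

Define $U^*,c\in\mathbb R^p$ by

$$U_q^*=\frac{\operatorname{sgn}(\sigma_q)\rho_q^*}{4-2m},\qquad c_q=m\Big(\rho_q^*-\frac12-r_q\rho_q^*+\sigma_qU_q^*\Big)+\frac{1-\rho_q^*}{2}. \tag{8}$$

Condition (7) says that $\rho_q^*-2|U_q^*|=\theta\rho_q^*$ lies in the interval (6) for $\rho=\rho_q^*$.

For symmetric matrices $H$ and $B$, we call $(\Sigma,\rho^*,B)$ a *stabilizing design* for $H$ if $Bc=0$ and both

$$J=H+B\Sigma\qquad\text{and}\qquad S=\frac2mJ^{-1}H-I \tag{9}$$

are positive stable. The local Hessians will be $H+B$ and $H-B$. The matrix $J$ will govern the estimates, and $S$ will govern the slower drift of the grids.

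**Lemma 2:** Let $H$ be symmetric and nonsingular, with a positive even number of negative eigenvalues, all simple. Suppose that $\mathbf 1$ is not an eigenvector for any of them. Then $H$ has stabilizing designs with arbitrarily small $\|B\|$.

**Proof:** Choose $v\perp\mathbf 1$ that is orthogonal to no coordinate vector and to no eigenvector with a negative eigenvalue. This is possible because only finitely many proper subspaces of $\mathbf 1^\perp$ are excluded.

Let $E_-$ be the span of those eigenvectors, and let $v_-$ be the projection of $v$ onto $E_-$. The pair $(H|_{E_-},v_-)$ is controllable. By pole assignment [15], the matrix $H|_{E_-}+v_-z^\top$ can be given any real spectrum by a choice of $z\in E_-$. Since $J_0=H+vz^\top$ is block triangular, we can make its eigenvalues the absolute values of those of $H$.

The index is even, so $\det J_0=\det H$. Thus $H^{-1}J_0$ is a rank-one perturbation of $I$ with determinant one, and all its eigenvalues equal one. Hence $J_0$ and $\frac2mJ_0^{-1}H-I$ are positive stable. After a small perturbation, we may also assume that every $z_q$ is nonzero.

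For $\beta>0$, let $\sigma_q$ be an odd integer nearest to $z_q/(\beta v_q)$, and choose $\rho^*$ as in (7). As $\beta\to0$, we have $r_q\to\infty$ and $r_q\rho_q^*\to1$. Therefore,

$$c\to\frac{(1-m)(2-3m)}{2(2-m)}\,\mathbf 1\ne0 .$$

The projection $v_\beta$ of $v$ onto $c^\perp$ thus tends to $v$. Set $B=\beta v_\beta v_\beta^\top$. Then $Bc=0$, $B\to0$, and $B\Sigma\to vz^\top$. The design is stabilizing for all small $\beta$. □

The next theorem shows that a stabilizing design traps the algorithm. Put $\Gamma=1$ if $\delta_h<\delta_\alpha$, and $\Gamma=0$ if $\delta_h=\delta_\alpha$.

**Theorem 1:** Under Assumptions 1–3, let $(\Sigma,\rho^*,B)$ be a stabilizing design for $H$. There exist $\eta>0$, a time $k_*$, and a nonempty open set $\mathcal O\subset\mathbb R^{4p}$ with the following property. Suppose that $k_0\ge k_*$, $\nabla F(w^*)=0$, $\|\nabla f_1(w^*)\|\le\Gamma$, and

$$\|\nabla^2f_1-(H+B)\|\le\eta,\qquad\|\nabla^2f_2-(H-B)\|\le\eta\quad\text{on }\mathcal K. \tag{10}$$

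If $(W_i[k_0],\phi_i[k_0])_{i=1,2}\in\mathcal O$, then for all $k\ge k_0$ there is no saturation, $y_i[k]\in\{-1,0,1\}^p$, and

$$\|w_i[k]-w^*\|_\infty\le h[k]/2 .$$

**Proof:** *Step 1: coordinates and constants.* A bar denotes the mean over the two agents. Define

$$U=\frac{s_1+s_2}{2m},\qquad X=\frac{s_1-s_2}{2m},\qquad\rho=\mathbf 1-\phi_1+\phi_2,\qquad N=\mathbf 1+b_1-b_2,$$

$$u=m(U-U^*),\qquad\psi=\bar\phi+\tfrac12\mathbf 1+mU^*,\qquad e=u+J^{-1}H\psi .$$

Then $(e,\psi,\rho,X)$ are affine coordinates on $\mathbb R^{4p}$, and

$$\bar W=u+\psi,\qquad D:=\frac{W_1-W_2}{2}=mX+\frac{\mathbf 1-\rho}{2}.$$

Lyapunov's equation gives norms $|\cdot|_J$ and $|\cdot|_S$ and a constant $\lambda>0$ such that

$$|(I-tJ)x|_J\le(1-\lambda t)|x|_J,\qquad|(I-tS)x|_S\le(1-\lambda t)|x|_S$$

for all small $t\ge0$. Rescale the first norm so that $\frac2m|x|_S\le\frac\lambda2|x|_J$.

Fix $\kappa>0$ so small that $|e|_J,|\psi|_S\le2\kappa$ implies, for every $q$:

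- $U_q$ has the sign of $\sigma_q$;
- $\ell_q:=\rho_q^*-2|U_q|$ lies in a fixed compact subset of (6) for $\rho=\rho_q^*$;
- $|\bar W_q|\le\rho_q^*/32$.

The upper endpoint in (6) is at most $\rho/2$, so these conditions give $\rho_q^*/4<|U_q|<\rho_q^*/2$.

We choose $\eta\le1$ in Step 3. Given $\eta$, take $T$ and $\zeta$ from Lemma 1 for all coordinates simultaneously, with $\zeta\le\eta$ and $\zeta\le\min_q\rho_q^*/8$. The time $k_*$ is chosen last. Constants in $O(\cdot)$ do not depend on $\eta$, $T$, $\zeta$, $k_0$, or the costs.

Call a time $k$ *good* if $b_i[k-1]\in\{0,1\}^p$ for both agents and

$$|e|_J,|\psi|_S\le2\kappa,\qquad\|\rho-\rho^*\|_\infty\le\frac\zeta2,\qquad|X_q+1-\rho_q^*|\le1-\frac{\rho_q^*}{8}\ \ \text{for all }q. \tag{11}$$

Define $\mathcal O$ by the strict versions of (11), with $\kappa$ and $\zeta/4$ in place of $2\kappa$ and $\zeta/2$.

At a good time, $|s_{i,q}|\le m(|U_q|+|X_q|)<1$, so (5) applies. Also,

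$$|D_q|\le m\Big(1-\frac{\rho_q^*}8\Big)+\Big(\frac12-m\Big)(1-\rho_q^*)+\frac\zeta4\le\frac12-\frac{\rho_q^*}{32}.$$

Hence $\|W_i\|_\infty\le1/2$. It therefore suffices to prove that all times are good.

At a good time, (5) gives

$$N_q\in\chi(X_q+|U_q|)+\chi(X_q-|U_q|),\qquad\bar b_q=\tfrac12+\tfrac12\operatorname{sgn}(\sigma_q)1_{\{N_q=1\}}. \tag{12}$$

Put $\omega=\gamma+\alpha+\Gamma\alpha/h$. Then $\omega\to0$ and $\sum_k\gamma[k]\omega[k]<\infty$. From (3), (4), and (10),

$$X^+=X+\rho-N+O(\omega),\qquad\rho^+=\rho+\gamma(\rho-N), \tag{13}$$

$$\psi^+=\psi+\gamma(\bar\phi+\bar b),\qquad e^+=e-\alpha\{H\bar W+BD+O(\eta)\}+O(\gamma). \tag{14}$$

The vectors $\nabla f_i(w^*)$ cancel in (14). Assume now that the times $k_0,\dots,k$ are good. We verify (11) at time $k+1$.

*Step 2: the bounds on $X$ and $\rho$.* For large $k_*$, we have $|X_q^+-X_q-\rho_q^*+N_q|\le\zeta$. The allowed interval for $X_q$ is $[\frac98\rho_q^*-2,\frac78\rho_q^*]$. It is preserved in each of the three cases:

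- If $N_q=0$, then $X_q\le-|U_q|$, and so $X_q\le X_q^+\le\frac78\rho_q^*$.
- If $N_q=2$, then $X_q\ge|U_q|$, and so $\frac98\rho_q^*-2\le X_q^+\le X_q$.
- If $N_q=1$, then $|X_q|\le|U_q|$, and so $|X_q^++1-\rho_q^*|\le\frac58\rho_q^*$.

Next, (13) gives $\rho^+-\rho=\gamma(X^+-X)+O(\gamma\omega)$. Since $X$ is bounded and $\gamma$ is decreasing, summation by parts yields

$$\|\rho[k+1]-\rho[k_0]\|_\infty=O\Big(\gamma[k_0]+\sum_{j\ge k_0}\gamma[j]\omega[j]\Big). \tag{15}$$

This is below $\zeta/4$ for large $k_*$.

*Step 3: the bounds on $e$ and $\psi$.* Consider $T$ consecutive good times starting at $j$. On this block, $e$, $\psi$, and $U$ vary by $O(T\alpha[j])$, while $\alpha$ and $\gamma$ vary by factors $1+O(T/j)$. For large $k_*$, (12) and (13) show that Lemma 1(b) applies to $Y=X_q+|U_q|$ with $\ell=\ell_q[j]$. It gives

$$\langle X_q\rangle=\rho_q^*-\tfrac12-r_q\rho_q^*+\sigma_qU_q[j]+O(\eta),$$

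$$\langle\bar b_q\rangle=\tfrac12+2U_q[j]-\tfrac12\operatorname{sgn}(\sigma_q)\rho_q^*+O(\eta).$$

By (8), these relations become

$$\langle D\rangle=c+\Sigma u[j]+O(\eta),\qquad\langle\bar\phi+\bar b\rangle=\psi[j]+\tfrac2mu[j]+O(\eta).$$

We sum (14) over the block and use $Bc=0$, $Je=Ju+H\psi$, and $\gamma=o(\alpha)$. This gives

$$e[j+T]=(I-T\alpha[j]J)e[j]+O(T\alpha[j]\eta),$$

$$\psi[j+T]=(I-T\gamma[j]S)\psi[j]+T\gamma[j]\big\{\tfrac2me[j]+O(\eta)\big\}.$$

If $|e[j]|_J,|\psi[j]|_S\le\kappa$, then, with a constant $C$ independent of $\eta$,

$$|e[j+T]|_J\le\kappa-T\alpha[j](\lambda\kappa-C\eta),\qquad|\psi[j+T]|_S\le\kappa-T\gamma[j](\lambda\kappa/2-C\eta).$$

Choose $\eta\le\lambda\kappa/(2C)$. Both norms are then at most $\kappa$ at all times $k_0+lT\le k+1$, $l=0,1,\dots$. For large $k_*$, they change by at most $\kappa$ within a block. Thus $k+1$ is good, and the induction is complete. □

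**Remark 1:** The trap is caused by quantization. Let $H$ be as in Lemma 2, let $\lambda_0$ be the smallest modulus of its negative eigenvalues, and take $\|B\|+\eta\le\lambda_0/8$. Replace $w_i^Q[k]$ by $w_i[k]$ in (2), and let $\Delta$ be the difference of two trajectories that remain in $\mathcal K$. Split it orthogonally as $\Delta_u+\Delta_s$, where $\Delta_u\in\{(x,x):x\in E_-\}$. For large $k_0$, the inequality $\|\Delta_s\|\le\|\Delta_u\|$ implies

$$\|\Delta_u^+\|\ge(1+\tfrac34\lambda_0\alpha)\|\Delta_u\|,\qquad\|\Delta_s^+\|\le(1+\tfrac14\lambda_0\alpha)\|\Delta_u\| .$$

Since $\sum_k\alpha[k]=\infty$, a nonzero difference in this cone is unbounded. The closed set of trapped states therefore meets each line in a direction $(x,x)$, $x\in E_-$, at most once. By Fubini's theorem, it has measure zero.

### 3.3 Convergence from the Zero Initialization

Two lemmas allow us to reach the trap. The first positions the grids.

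**Lemma 3:** Under Assumption 2, fix $R>0$. As $k_0\to\infty$, every $x\in[-R,R]$ is within $o(h[k_0])$ of a sum $\sum_{k=2}^{k_0-1}y[k]h[k]$ with $y[k]\in\{-1,0,1\}$, uniformly in $x$.

**Proof:** By symmetry, let $x\ge0$. Add the terms $h[k]$ with $k_0/2\le k<k_0$ one at a time, stopping before the sum exceeds $x$. Their total tends to infinity, so the remainder is $O(h[k_0])$.

Continue in the same way with the differences $h[2j]-h[2j+1]$, where $\sqrt{k_0}\le2j<k_0/2-1$. Their total has order $k_0^{-\delta_h/2}$, which exceeds the remainder. Each is $O(k_0^{-(1+\delta_h)/2})=o(h[k_0])$, and this bounds the final error. □

Prescribed ternary symbols determine the values $w_i^Q[k]$. The encoder produces these symbols, without ties or saturation, whenever

$$\|w_i[k]-w_i^Q[k]\|_\infty<h[k]/2 . \tag{16}$$

For $k<k_0$, the open cube (16) is wider than $\mathcal K$. The points $w_i[k]$ can therefore be chosen distinct and outside $\mathcal K$.

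**Lemma 4:** Let $F\in\mathcal C$, and let $G_1,\dots,G_n$ be smooth functions with sum zero. Prescribe points $w_i[k]$ for $0\le k\le k_0$ such that those with $k<k_0$ are distinct and outside $\mathcal K$. As an exception, we allow $w_1[0]=\dots=w_n[0]=0$ if $\sum_iw_i[1]=-\alpha[0]\nabla F(0)$. Then some splitting of $F$ generates this path and satisfies $f_i=F/n+G_i$ on a neighborhood of $\mathcal K$.

Suppose also that no encoder input before $k_0$ has a half-integer coordinate. Then small perturbations of the costs and initial estimates preserve all symbols before $k_0$ and change the path continuously.

**Proof:** The path determines $w_i^Q[k]$ by (1), and then $\nabla f_i(w_i[k])$ by (2). At each point, the gradient of only one agent is prescribed. In the exceptional case, all gradients at the origin are prescribed, and their sum is $\nabla F(0)$.

Start with $F/n+\varphi G_i$, where $\varphi$ is smooth, compactly supported, and equal to one near $\mathcal K$. At each prescribed point, correct the gradients by linear functions with sum zero, multiplied by a bump function. The bumps can have disjoint supports that avoid $\mathcal K$. The last assertion follows by induction on $k$, since $Q$ is locally constant at each input. □

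We now state the main theorem. Its condition on the Hessian holds on an open dense subset of the nonsingular symmetric matrices of any given positive even index.

**Theorem 2:** Under Assumptions 1–3, let $F\in\mathcal C$ satisfy

$$\alpha[0]\|\nabla F(0)\|_\infty<(2K+1)h[1]. \tag{17}$$

Let $w^*\ne0$ be a nondegenerate critical point of positive even index, and suppose that the negative eigenvalues of $\nabla^2F(w^*)$ are simple. If $p=2$, suppose also that its two diagonal entries differ. For every $\varepsilon>0$, there are $\nu>0$ and a splitting $(f_1,f_2)$ of $F$ such that

$$\nabla f_1(w^*)=\nabla f_2(w^*)=0,\qquad\|\nabla^2f_1(w^*)-\nabla^2f_2(w^*)\|<\varepsilon,$$

and the following holds whenever $\|\tilde f_i-f_i\|_{\mathcal C}<\nu$ and $\|w_i[0]\|<\nu$.

The sum $\tilde f_1+\tilde f_2$ has a critical point $\tilde w^*$ near $w^*$ with the same index. If $\delta_h<\delta_\alpha$, or if $\nabla\tilde f_1(\tilde w^*)=0$, then the algorithm with the costs $\tilde f_i$ never saturates and

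$$\lim_{k\to\infty}w_1[k]=\lim_{k\to\infty}w_2[k]=\tilde w^* .$$

**Proof:** Put $H=\frac12\nabla^2F(w^*)$. Some vector in $\{-1,1\}^p$ is not an eigenvector for a negative eigenvalue of $H$. For $p\ge3$, this holds because these vectors span $2^{p-1}>p$ different lines. For $p=2$, it follows from $H_{11}\ne H_{22}$. Since $Q$ is odd, the algorithm commutes with coordinate reflections, so we may assume that this vector is $\mathbf 1$.

Take a design from Lemma 2 with $2\|B\|<\varepsilon$. Take $\eta$, $k_*$, and $\mathcal O$ from Theorem 1, and fix $(W_i^\circ,\phi_i^\circ)_{i=1,2}\in\mathcal O$. Set

$$w_1[0]=w_2[0]=0,\qquad w_{1,2}[1]=-\tfrac12\alpha[0]\nabla F(0)\pm\xi .$$

By (17), a small $\xi$ can be chosen so that the last two points are distinct, differ from $0$ and $w^*$, and give unsaturated inputs without half-integer coordinates.

Choose $k_0\ge k_*$ so large that these points and the origin lie outside $\mathcal K$, and that $\|\frac12\nabla^2F-H\|\le\eta/2$ near $\mathcal K$. Lemma 3, applied to each coordinate, gives ternary symbols for $2\le k<k_0$ with

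$$w_i^Q[k_0-1]=w^*+h[k_0]\big(\phi_i^\circ+o(1)\big).$$

Choose the intermediate points by (16), and set $w_i[k_0]=w^*+h[k_0]W_i^\circ$. For large $k_0$, the scaled state at time $k_0$ lies in $\mathcal O$. Lemma 4 with $G_{1,2}(w)=\pm\frac12(w-w^*)^\top B(w-w^*)$ gives the splitting.

Now keep $k_0$ fixed. By nondegeneracy and the inverse function theorem, the perturbed sum has a critical point $\tilde w^*$ of the same index, and $\tilde w^*\to w^*$ as $\nu\to0$. For small $\nu$, condition (10) holds on the cube centered at $\tilde w^*$, and $\|\nabla\tilde f_1(\tilde w^*)\|\le\Gamma$ in either case of the theorem. By Lemma 4, there is no saturation before $k_0$, and the scaled state relative to $\tilde w^*$ remains in $\mathcal O$. Theorem 1 completes the proof. □

### 3.4 General Networks

If the critical point equals the decoders' initial value, all agents but one can remain silent. This gives a trap with no condition on the Hessian of $F$.

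**Theorem 3:** Under Assumptions 1 and 2, let $F\in\mathcal C$ satisfy $\nabla F(0)=0$. Let $x_1,\dots,x_n$ be distinct nonzero points with $\|x_i\|_\infty<h[0]/2$. There are $\nu>0$ and a splitting $(f_i)$ of $F$, with $\nabla f_i(0)=0$, that have the following property. If

$$\|\tilde f_i-f_i\|_{\mathcal C}<\nu,\qquad\nabla\tilde f_i(0)=0,\qquad\|w_i[0]-x_i\|<\nu$$

for all $i$, then the algorithm with the costs $\tilde f_i$ never saturates, and $w_i[k]\to0$ for all $i$.

**Proof:** Let $w^*=0$, and let $j$ range over $2,\dots,n$. Put

$$H_j=I,\qquad H_1=\nabla^2F(0)-(n-1)I,\qquad\mu=d(1-a_{11})\in(0,1),\qquad\pi_j=da_{j1}/\mu\in[0,1].$$

First consider any costs with $\nabla f_i(0)=0$ and $\|\nabla^2f_i-H_i\|\le\eta$ on $\mathcal K$. Define $Y=s_1/\mu$, $\rho=-\phi_1$, and $Z_j=W_j+\pi_jW_1$. Then $W_1=\mu Y+\frac12\mathbf 1-\rho$.

Fix $\kappa=(1-\mu)/8$. For small $\eta$, choose an irrational scalar $\rho^*$ with $|\rho^*-\frac12|<\eta$, and take $T$ and $\zeta\le\eta$ from Lemma 1(a). Suppose that, at a large time $k_0$,

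$$w_j^Q[k_0-1]=0,\qquad\|Z_j\|<\kappa,\qquad\|\rho-\rho^*\mathbf 1\|_\infty<\zeta/4,\qquad\|Y\|_\infty<1/2. \tag{18}$$

We show by induction that $\|Z_j\|\le2\kappa$, $\|\rho-\rho^*\mathbf 1\|_\infty\le\zeta/2$, and $\|Y\|_\infty\le\frac12+2\eta$ at all later times. While these bounds hold,

$$\|W_i\|_\infty\le2\kappa+\mu/2+4\eta<1/2\quad\text{for all }i.$$

Thus the agents $j$ send only zeros, and (5) gives $b_1\in\chi(Y)$. Equations (3) and (4) become

$$Y^+=Y+\rho-b_1+O(\alpha),\qquad\rho^+=\rho+\gamma(\rho-b_1),$$

$$Z_j^+=(1-\alpha)Z_j-\alpha\{\pi_j(H_1-I)W_1+O(\eta)\}+O(\gamma).$$

Each coordinate of $Y$ moves by $\frac12$, up to an error of $2\eta$. It moves upward only when nonpositive and downward only when nonnegative, so its bound is preserved. Summation by parts, as in (15), preserves the bound on $\rho$. Lemma 1(a) gives $\langle W_1\rangle=O(\eta)$ on each block, and hence

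$$Z_j[k+T]=(1-T\alpha[k])Z_j[k]+O(T\alpha[k]\eta).$$

For small $\eta$ and large $k_0$, it follows that $\|Z_j\|\le\kappa$ at block endpoints and $\|Z_j\|\le2\kappa$ between them. This closes the induction and gives $\|w_i[k]\|_\infty<h[k]/2$.

It remains to reach (18). Lemma 3 gives symbols for agent 1 such that $w_1^Q[k_0-1]=h[k_0](-\rho^*\mathbf 1+o(1))$. Let all other symbols be zero. Set $w_i[0]=x_i$, choose the intermediate points by (16), and set $w_i[k_0]=0$. For $\eta<\mu/4$ and large $k_0$, the points $x_i$ lie outside $\mathcal K$ and (18) holds.

Apply Lemma 4 with $G_i(w)=\frac12w^\top(H_i-\nabla^2F(0)/n)w$. For large $k_0$, the Hessian bounds hold with $\eta/2$. Small perturbations preserve the bounds with $\eta$, the symbols before $k_0$, and (18). □

**Remark 2:** Lemma 4 changes the splitting near finitely many points and does not control the resulting gradient and smoothness constants. Thus the local costs in Theorem 2 are close only near $w^*$. We prove the absence of saturation directly and do not claim the sufficient condition in Theorem 2 of [3]. Theorem 1 needs no such modification and applies to costs that are quadratic near $w^*$.

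**Remark 3:** Even index is necessary for a stabilizing design. Both $J$ and $J^{-1}H=\frac m2(S+I)$ are positive stable, so $\det H>0$. For quadratic costs, some difference between the Hessians is also necessary. If they coincide, the mean estimate follows exact gradient descent regardless of the symbols.

## 4. Numerical Example

This example is verified by direct calculation, without simulation. Let $n=p=2$, $d=1$, $a_{ij}=1/2$, and $K=1$. Near an arbitrary point $w^*$, write $w-w^*=(x_1,x_2)^\top$ and take

$$f_1=-4x_1^2-3x_1x_2-x_2^2,\qquad f_2=-7x_1^2+3x_1x_2-4x_2^2 .$$

Both quadratics are strictly concave, and $F=-11x_1^2-5x_2^2$ has a strict maximum at $w^*$. The local Hessians are $H\pm B$, where

$$H=\begin{bmatrix}-11&0\\0&-5\end{bmatrix},\qquad B=\begin{bmatrix}3&-3\\-3&3\end{bmatrix}.$$

Choose $\Sigma=\operatorname{diag}(11,-5)$, so that $(r_1,r_2)=(6,3)$, and $\rho^*=(\frac17\ln3,\frac14\ln3)^\top$. Here $\theta=1/3$, and (7) holds because $1/\rho_1^*\approx6.372$ and $1/\rho_2^*\approx3.641$. Formula (8) gives

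$$c_q=\frac14-\frac{(r_q+1)\rho_q^*}{6}=\frac14-\frac{\ln3}{6}\quad(q=1,2),$$

so $Bc=0$. Moreover,

$$J=\begin{bmatrix}22&15\\-33&-20\end{bmatrix},\qquad H^{-1}J=\begin{bmatrix}-2&-15/11\\33/5&4\end{bmatrix}.$$

The eigenvalues of $J$ are $1\pm\mathrm i\sqrt{54}$. The matrix $H^{-1}J$ has trace 2 and determinant 1, so $S$ has the double eigenvalue 3. The design is therefore stabilizing.

By Theorem 1, at every sufficiently late time there is an open set of states from which both agents converge to their common maximizer. This happens although, for fixed symbols, each agent's update has the Jacobian $I-\alpha[k]\nabla^2f_i$ and expands every direction.

## 5. Conclusions

We showed that a deterministic zoom-in quantizer can stabilize strict saddle points and maxima, even though it never saturates and its error tends to zero. For two agents with $da_{12}\le1/2$ and $\delta_h<\delta_\alpha$, this occurs on an open set of costs and initial estimates in every dimension $p\ge2$. Hence the first-order guarantee of [3] cannot be strengthened to a second-order one by assuming generic data. We also constructed traps of any index at the origin on every connected network, for costs that are all stationary there. It remains open whether points of odd index can attract robustly under arbitrary perturbations of the costs, and whether Theorem 2 extends to all networks.

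## References

[1] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," IEEE Trans. Autom. Control, vol.56, no.2, pp.279–292, 2011.

[2] P. Yi and Y. Hong, "Quantized subgradient algorithm and data-rate analysis for distributed optimization," IEEE Trans. Control Netw. Syst., vol.1, no.4, pp.380–392, 2014.

[3] J. Yoshida, N. Hayashi, and S. Takai, "Quantized gradient descent algorithm for distributed nonconvex optimization," IEICE Trans. Fundamentals, 2023. DOI: 10.1587/transfun.2023EAP1020.

[4] X. Yi, S. Zhang, T. Yang, T. Chai, and K.H. Johansson, "Communication compression for distributed nonconvex optimization," arXiv:2201.03930, 2022.

[5] L. Xu, X. Yi, J. Sun, Y. Shi, K.H. Johansson, and T. Yang, "Quantized distributed nonconvex optimization algorithms with linear convergence under the Polyak–Łojasiewicz condition," arXiv:2207.08106, 2022.

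[6] H. Wang, M. Liwang, Y. Hong, K.H. Johansson, and X. Yi, "Unified communication compression beyond global error bounds for distributed nonconvex optimization," arXiv:2604.10615, 2026.

[7] J.D. Lee, M. Simchowitz, M.I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," Proc. 29th Conference on Learning Theory, 2016.

[8] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

[9] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," arXiv:1809.08694, 2018.

[10] B. Swenson, R. Murray, H.V. Poor, and S. Kar, "Distributed gradient descent: Nonconvergence to saddle points and the stable-manifold theorem," arXiv:1908.02747, 2019.

[11] D. Avdiukhin and G. Yaroslavtsev, "Escaping saddle points with compressed SGD," arXiv:2105.10090, 2021.

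[12] S. Chen, Z. Li, and Y. Chi, "Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression," arXiv:2310.19059, 2023.

[13] Y. Bo and Y. Wang, "Quantization avoids saddle points in distributed optimization," Proc. Natl. Acad. Sci. USA, vol.121, 2024.

[14] H.K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[15] W.M. Wonham, "On pole assignment in multi-input controllable linear systems," IEEE Trans. Autom. Control, vol.12, no.6, pp.660–665, 1967.

[16] H. Suzuki, S. Ito, and K. Aihara, "Double rotations," Technical Report METR 2003-13, The University of Tokyo, 2003.

[17] L. Kuipers and H. Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.
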